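\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\renewcommand{\paragraph}[1]{\vskip 2mm\noindent{\bf #1.}\hspace{.5em}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

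\title{Rounds Are Layers: A Sharp Threshold for\\ Link Local Differential Privacy in Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) trained under link local differential privacy are often no more accurate than a multi-layer perceptron (MLP) that ignores the graph. We determine when this is unavoidable, for arbitrary randomizers and an unbounded server, on sparse contextual stochastic block models with $n$ nodes. For every fixed $r$ and every budget $\epsilon\le\frac12\log n-C_r\log\log n$, no $r$-round protocol classifies nodes more accurately, in the limit, than the best non-private GNN with $r$ layers. A budget independent of $n$ comes arbitrarily close to this bound. If the reports do not use node features and all classes have the same expected degree, the limit is the accuracy of the MLP, for every fixed $r$. The constant $\frac12$ is sharp: at $\epsilon=\frac12\log n+\omega(1)$, one round of randomized response matches GNNs of every fixed depth. For the one-round setting of Zhu, Tan and Xiao we also give an explicit finite-$n$ bound, which locates the transition to within an additive constant. The main step is a description of the Bayesian posterior after an arbitrary interactive protocol in which both endpoints report on each link.
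\end{abstract}

\section{Introduction}

Graph neural networks owe their advantage over feature-only classifiers to the links of the graph, and links are often the most sensitive part of the data. Zhu, Tan and Xiao \cite{blink} study node classification under \emph{link local differential privacy} (link LDP). An untrusted server knows the node features and the training labels. Each node holds its own adjacency list and randomizes it before reporting. Their mechanism, \textsc{Blink}, combines randomized response with noisy degrees, and the server trains a GNN on posterior link probabilities.

That work was motivated by a recurring failure: link-private GNNs frequently lose to an MLP, which uses no links and leaks none \cite{lpgnet,blink}. \textsc{Blink} largely avoids losing, but its clear gains begin only at about $\epsilon=4$. Its analysis bounds the error of the estimated adjacency matrix, and its authors point out that this does not determine the accuracy of the classifier. So the basic question is open: \emph{how accurately can nodes be classified under link LDP?} In particular, one would like to know whether a better randomizer or a better denoiser could beat the MLP at small budgets, and what further rounds of communication would buy.

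\paragraph{Challenges} An impossibility proof faces three obstacles. First, privacy alone is not the limitation, since a trusted curator can approximate a GNN of any fixed depth on a sparse graph at constant budget. Second, reports can be very informative. At $\epsilon=0.49\log n$, randomized response reveals about $98\%$ of the entropy of a large sparse random graph. Third, the parties do not hold independent data. Every link is known to two of them, and after one round the posterior distribution couples all adjacency lists in a way that the protocol designer controls.

\paragraph{Contribution} We answer the question for sparse contextual stochastic block models, with any number of classes and any feature distributions. Call a protocol \emph{oblivious} if features and labels are used only by the server after all reports have arrived, and \emph{aware} if reports may depend on them. Table~\ref{tab:main} summarizes the result.

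\begin{table}[h]
\centering
\caption{Optimal limiting accuracy of $r$-round protocols, for fixed $r$ and $c<\frac12$. The MLP entry assumes that all classes have the same expected degree.}\label{tab:main}
\smallskip
\begin{tabular}{lcc}
\toprule
 & $1\ll\epsilon\le c\log n$ & $\epsilon\ge\frac12\log n+\omega(1)$\\
\midrule
Oblivious & equal to the best MLP & at least that of every fixed-depth GNN\\
Aware & equal to the best $r$-layer GNN & at least that of every fixed-depth GNN\\
\bottomrule
\end{tabular}
\end{table}

Below the threshold, each round is worth exactly one layer, and extra budget cannot replace a round (Theorem~\ref{thm:main} and Corollary~\ref{cor:phase}). \textsc{Blink} and all the baselines in \cite{blink} are oblivious, so on these models no improvement of their randomizers or denoisers can help until $\epsilon$ is about $\frac12\log n$. For one round, the possible gain over the MLP is $O(e^\epsilon/\sqrt n)$ (Theorem~\ref{thm:one}). By contrast, a single aware round can beat the MLP at every fixed $\epsilon>0$ (Proposition~\ref{prop:example}).

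\paragraph{Paper organization} Section~\ref{sec:prelim} gives background and Section~\ref{sec:problem} states the problem. Section~\ref{sec:approach} presents the protocols, the description of the posterior and the limits on accuracy. Section~\ref{sec:exp} compares the threshold with published measurements. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph neural networks}

The graph is simple and undirected, with node set $V=\{1,\dots,n\}$ and adjacency matrix $A$. Node $i$ has adjacency list $N_i\subseteq V\setminus\{i\}$ and feature vector $X_i$. Logarithms are natural. An $r$-layer GNN starts from $x_i^{(0)}=X_i$ and computes
\begin{equation}\label{eq:gnn}
x_i^{(t)}=\mathrm{Update}^{(t)}\big(x_i^{(t-1)},\{\!\{x_j^{(t-1)}:j\in N_i\}\!\}\big),\qquad t=1,\dots,r,
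\end{equation}
where double braces denote a multiset. The prediction at $i$ is a function of $x_i^{(r)}$. We allow arbitrary measurable functions, so ``the best MLP'' means the Bayes classifier based on $X_i$.

If each update returns its two arguments unchanged, (\ref{eq:gnn}) is \emph{color refinement}, the most expressive GNN \cite{xu}. We use one standard fact: in a rooted tree, the color of the root after $r$ steps determines, and is determined by, the isomorphism type of the tree truncated at depth $r$, with its initial colors \cite{angluin,kv}.

\subsection{Local differential privacy}

A protocol starts from public information $H_0$, which includes public random coins. In round $t=1,\dots,r$, each node $i$ independently draws a report $Z_i^t$ from a distribution $R_i^t(\cdot\mid N_i,H_{t-1})$. The transcript $H_t=(H_{t-1},Z_1^t,\dots,Z_n^t)$ is then made available to everyone. We write formulas for discrete reports; for continuous reports, probabilities are to be read as densities. The \emph{likelihood} of a list $N$ at node $i$ is
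\[
f_i^t(N)=\prod_{u=1}^tR_i^u(Z_i^u\mid N,H_{u-1}),\qquad f_i^0(N)=1.
\]

\begin{definition}[$\epsilon$-link LDP]\label{def:ldp}
A protocol is $\epsilon$-link LDP if $f_i^t(N)\le e^\epsilon f_i^t(N')$ for all $i$ and $t$, all transcripts, and all lists $N,N'$ that differ in one element.
\end{definition}

For $r=1$ this is the privacy requirement of \cite{blink}. For larger $r$ it allows the budget to be divided adaptively among the rounds. Nodes with private memory are covered, because $R_i^t$ may be taken to be the law of a report conditional on the node's earlier reports. A link appears in two lists, so adding or deleting it changes the probability of a transcript by a factor of at most $e^{2\epsilon}$.

\section{Problem Statement}\label{sec:problem}

We use a general sparse form of the contextual stochastic block model \cite{csbm,bfj}. Fix a distribution $\pi$ on a set of $q$ classes and a symmetric $q\times q$ matrix $\kappa$ with entries in $[\kappa_-,\kappa_+]$, where $\kappa_->0$. The pairs $(\sigma_i,X_i)$ are i.i.d. Here $\sigma_i\sim\pi$ is a hidden class, and the vector $X_i$ has an arbitrary fixed law given $\sigma_i$. Given these pairs, each link $ij$ is present independently with probability $\kappa(\sigma_i,\sigma_j)/n$.

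The label $Y_i$ is a fixed function of $\sigma_i$. A class may therefore carry other information too, such as a degree parameter. Training labels are modeled by including $Y_i$ in $X_i$ with some probability. Class $s$ has limiting expected degree $d_s=\sum_{s'}\pi(s')\kappa(s,s')$, and the model is \emph{degree-balanced} if $d_s$ does not depend on $s$.

\begin{definition}[Aware and oblivious protocols]
The initial information $H_0$ consists of the public coins and $U_1,\dots,U_n$. In an \emph{aware} protocol $U_i=X_i$, and in an \emph{oblivious} protocol $U_i$ is a constant. In both cases the server outputs predictions $\hat Y_i$ that are arbitrary functions of $(H_r,X_1,\dots,X_n)$. The \emph{accuracy} is $\frac1n\sum_i\Pr[\hat Y_i=Y_i]$.
\end{definition}

All parties may know the model. The server may denoise the graph in any way, with or without the features, and train any classifier.

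To define the benchmarks, let $\mathcal T$ be the following random tree. The root has a class drawn from $\pi$. A node of class $s$ has, independently for each $s'$, a Poisson number of children of class $s'$ with mean $\pi(s')\kappa(s,s')$. Features are drawn as above. For fixed $k$, the depth-$k$ neighborhood of a given node of the graph, with its classes and features and taken up to isomorphism, converges in total variation to $\mathcal T$ truncated at depth $k$ (see \cite{bjr}). Consider the Bayes accuracy for the label of the root, and denote it by
\begin{itemize}[leftmargin=*]
\item $\Acc_r$ when the tree and all features are observed to depth $r$;
\item $\Acc_r^\circ$ when the shape of the tree is observed to depth $r$, but only the root's features are observed.
\end{itemize}
Thus $\Acc_r$ is the limiting accuracy of the best non-private $r$-layer GNN, and $\Acc_0$ is that of the best MLP. Put $\Acc_\infty=\sup_r\Acc_r$. In a degree-balanced model the shape of $\mathcal T$ is independent of the root's class and features, so $\Acc_r^\circ=\Acc_0$ for all $r$.

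\section{Our approach}\label{sec:approach}

We first give protocols that attain the entries of Table~\ref{tab:main}. We then describe what a Bayesian server can infer from an arbitrary protocol, and deduce that these protocols are optimal below the threshold.

\subsection{Client-side noise injection}

Algorithm~\ref{alg:color} runs color refinement in public, one step per round. It uses a map $\psi$ that quantizes $U_i$ to finitely many values, and finite palettes of colors $\mathcal C_0,\dots,\mathcal C_{r-1}$. The initial public color of node $i$ is $\tilde c_i^{\,0}=\psi(U_i)$. Releasing noisy neighbor counts for public groups is an existing idea \cite{ldpgen,lpgnet}; our point is that it cannot be improved upon.

\begin{algorithm}[h]
\caption{Round $t$ of private color refinement at node $i$}\label{alg:color}
\begin{algorithmic}[1]
\Require list $N_i$; public colors $\tilde c_j^{\,t-1}$; palette $\mathcal C_{t-1}$; budget $\epsilon$; number of rounds $r$
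\Ensure report $Z_i^t$ and new public color $\tilde c_i^{\,t}$
\For{$c\in\mathcal C_{t-1}$}
\State draw an integer $\xi$ with probability proportional to $e^{-\epsilon|\xi|/r}$
\State $Z_i^t(c)\gets|\{j\in N_i:\tilde c_j^{\,t-1}=c\}|+\xi$
\EndFor
\State \Return $Z_i^t$ and $\tilde c_i^{\,t}=(\tilde c_i^{\,t-1},Z_i^t)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Algorithm~\ref{alg:color} is $\epsilon$-link LDP. For every $r$ and $\eta>0$ there are $\psi$, palettes and $\epsilon_0$, all independent of $n$, such that for $\epsilon\ge\epsilon_0$ the server achieves accuracy at least $\Acc_r-\eta-o(1)$ in the aware case, and at least $\Acc_r^\circ-\eta-o(1)$ in the oblivious case.
\item If $\epsilon-\frac12\log n\to\infty$, then after one oblivious round of randomized response \cite{warner} the server achieves accuracy at least $\Acc_\infty-o(1)$.
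\end{enumerate}
\end{theorem}

\subsection{Server-side denoising}

The best server uses the exact posterior. Write $G=(\sigma,A)$. For $J\subseteq V$, let $G_{-J}$ consist of the classes of the nodes outside $J$ and the links among them. Let $\pi_i(s)=\Pr[\sigma_i=s\mid U_i]$, and let $\theta(s,s')=\kappa(s,s')/(n-\kappa(s,s'))$ be the prior odds of a link. By Bayes' rule,
\begin{equation}\label{eq:joint}
\Pr[\sigma,A\mid H_t]\ \propto\ \prod_i\pi_i(\sigma_i)f_i^t(N_i)\prod_{i<j}\frac{\theta(\sigma_i,\sigma_j)^{A_{ij}}}{1+\theta(\sigma_i,\sigma_j)} .
\end{equation}
On any transcript that can occur, privacy makes all values $f_i^t(N)$ positive. For a class $s$ and a set $S\subseteq V\setminus\{i\}$ with $|S|\le1$, define
\begin{equation}\label{eq:F}
w_{j\to i}^t(s)=\theta(s,\sigma_j)\frac{f_j^t(N_j\cup\{i\})}{f_j^t(N_j\setminus\{i\})},
\qquad
F_{i,S}^t(s)=\sum_{N\subseteq V\setminus(S\cup\{i\})}f_i^t(N\cup S)\prod_{j\in N}w_{j\to i}^t(s).
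\end{equation}
Both are functions of $(H_t,G_{-i})$. The weight $w_{j\to i}^t$ combines the prior with node $j$'s evidence for the link $ij$. Note that $F^0_{i,\emptyset}(s)=\prod_{j\ne i}(1+\theta(s,\sigma_j))$. Collecting the factors of (\ref{eq:joint}) that involve $i$ gives
\begin{equation}\label{eq:node}
\Pr[\sigma_i=s,\ N_i=N\mid H_t,G_{-i}]\ \propto\ \frac{\pi_i(s)}{F_{i,\emptyset}^0(s)}\,f_i^t(N)\prod_{j\in N}w_{j\to i}^t(s).
\end{equation}
So $F^t_{i,\emptyset}$ carries the evidence about $\sigma_i$, and $F^t_{i,\{h\}}$ carries it when one neighbor $h$ is known. These sums depend on the rest of the graph and on all reports. The next theorem says that the rest of the graph, and the latest reports of all other nodes, can be ignored.

\begin{theorem}\label{thm:posterior}
Fix $r\ge1$, put $L_t=\lceil\log n\rceil^{2\cdot10^{r-t}}$, and suppose that
\begin{equation}\label{eq:range}
\epsilon\le\tfrac12\log n-3\cdot10^r\log\log n .
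\end{equation}
For all sufficiently large $n$ and every $r$-round $\epsilon$-link LDP protocol, there are positive quantities $\hat F_{i,S}^t(s)$, $0\le t\le r$, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\hat F^0_{i,S}(s)=e^{d_s}$, and for $t\ge1$, $\hat F_{i,S}^t(s)$ is a function of $(H_{t-1},Z_i^t)$ alone.
\item The event $\cE_t$ that $|\log(F_{i,S}^t(s)/\hat F_{i,S}^t(s))|\le1/L_t$ for all $i,S,s$ has probability at least $1-e^{-L_t}$.
\end{enumerate}
\end{theorem}

\subsection{Theoretical analysis for utility}

Theorem~\ref{thm:posterior} lets us delete the last round of a protocol in exchange for showing the server one more hop around the node being classified. Doing so $r$ times proves our main result.

\begin{theorem}\label{thm:main}
Fix $r\ge1$ and assume (\ref{eq:range}). Every $r$-round $\epsilon$-link LDP protocol has accuracy at most $\Acc_r+o(1)$. If it is oblivious, its accuracy is at most $\Acc_r^\circ+o(1)$. The error terms are uniform over protocols and over $\epsilon$.
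\end{theorem}

Together with Theorem~\ref{thm:upper}, this determines the optimum.

\begin{corollary}\label{cor:phase}
If $\epsilon\to\infty$, however slowly, and (\ref{eq:range}) holds, then the optimal accuracy of $r$-round protocols converges to $\Acc_r$ in the aware case and to $\Acc_r^\circ$ in the oblivious case. If $\epsilon-\frac12\log n\to\infty$, it is at least $\Acc_\infty-o(1)$ in both cases.
\end{corollary}

For one oblivious round, which is the setting of \textsc{Blink}, a separate argument removes the $\log\log n$ term and gives explicit constants.

\begin{theorem}\label{thm:one}
For every $n\ge\kappa_+$, every $\epsilon>0$ and every one-round oblivious $\epsilon$-link LDP protocol, the accuracy is at most
\[
\Acc_{\deg}(\epsilon)+\frac{\kappa_+e^\epsilon}{\sqrt{2n}} .
\]
Here $\Acc_{\deg}(\epsilon)$ is the supremum of the accuracy for $Y_i$ from $X_i$ and an $\epsilon$-differentially private release of the single number $|N_i|$. In a degree-balanced model, $\Acc_{\deg}(\epsilon)=\Acc_0$.
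\end{theorem}

The benchmarks in these statements really are different.

\begin{proposition}\label{prop:example}
Let the classes $\pm1$ be equally likely, let $Y_i=\sigma_i$, and let $X_i\sim\mathcal N(\mu\sigma_i,1)$ with $\mu\neq0$. Let $\kappa$ equal $a$ within classes and $b\ne a$ between them. Then $\Acc_0<\Acc_1<\Acc_2<\cdots$. Moreover, for every fixed $\epsilon>0$, some one-round aware $\epsilon$-link LDP protocol has limiting accuracy greater than $\Acc_0$.
\end{proposition}

\begin{remark}[Implications of Theorem~\ref{thm:main}]
In the model of Proposition~\ref{prop:example}, the optimal accuracy at $\epsilon=c\log n$ is constant for $0<c<\frac12$ and jumps at $c=\frac12$, for every $r$. So the constant $\frac12$ cannot be improved. Beating the MLP takes an arbitrarily small budget if the nodes can see the features, and a budget of $(\frac12+o(1))\log n$ if they cannot. Likewise, $r+1$ aware rounds at a large constant budget beat $r$ rounds at budget $0.49\log n$.
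\end{remark}

\begin{remark}[Implications of Theorem~\ref{thm:one}]
Zhu, Tan and Xiao conjecture that the best share of the budget to spend on degrees falls as $\epsilon$ grows \cite{blink}. We do not prove monotonicity for their particular classifier, but our results show such a shift for optimal mechanisms. When $\epsilon\le\frac12\log n-\omega(1)$, it is asymptotically optimal to spend everything on the degree. When $\epsilon\ge\frac12\log n+\omega(1)$, the lists alone attain $\Acc_\infty$.
\end{remark}

\begin{remark}[Limitations]
Our bounds concern pure privacy, a fixed number of rounds, and links that are independent given the classes. They do not cover graphs with many short cycles. Outside the setting of Theorem~\ref{thm:one}, the threshold is located only to within $O_r(\log\log n)$, and we have not optimized the dependence on $r$. At a fixed budget, Theorem~\ref{thm:main} is an upper bound and need not be the exact optimum. Finally, an aware protocol shares quantized features among the nodes, which an oblivious one does not.
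\end{remark}

\subsection{Technical novelty}

Removing a node and replacing the influence of the others by its mean is the cavity method of statistical physics \cite{mm}. Trading a round for extra side information follows round elimination and pointer chasing in communication complexity \cite{nw,mnsw}. Our contribution is to justify the cavity approximation when the factors $f_i^t$ are chosen adaptively by an arbitrary protocol and may vary by nearly $\sqrt n$ per link. Privacy at one endpoint bounds the variables of the polynomial in (\ref{eq:F}), and privacy at the other bounds the ratios of its coefficients. Each variable therefore has influence $O(e^{2\epsilon}/n)$, which explains the constant $\frac12$. Concentration of these polynomials after one round makes the variables nearly uncorrelated, and this gives concentration after the next round. The moment recursion we use for that step is in the spirit of \cite{jor}.

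\section{Comparison with published experiments}\label{sec:exp}

We ran no new experiments. The four graphs used in \cite{blink} have $2708$, $3327$, $7624$ and $22470$ nodes, so $\frac12\log n$ is about $4.0$, $4.1$, $4.5$ and $5.0$. The best variants of \textsc{Blink} are reported to be comparable to the MLP at small budgets, to beat it in most cases for $\epsilon\in[4,8]$, and to match the non-private GNN for $\epsilon\ge6$. This agrees with a transition near $\frac12\log n$, although these graphs are not block models and the agreement is only suggestive. Our results predict that the required budget grows with the graph. For $10^9$ nodes, $\frac12\log n$ exceeds $10$.

\section{Related work}\label{sec:related}

\paragraph{Graph neural networks on block models} The contextual stochastic block model was introduced by Deshpande et al.\ \cite{csbm}. Mossel and Xu \cite{mx} analyze local algorithms with side information. Baranwal, Fountoulakis and Jagannath \cite{bfj} show that message passing implements the locally Bayes optimal classifier on sparse graphs. Their notion of optimality is our benchmark $\Acc_r$. In those works locality is a restriction placed on the classifier, whereas here it is a consequence of privacy.

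\paragraph{Differentially private GNNs} Local mechanisms for links typically perturb each list once and repair the result at the server. Examples are \textsc{Solitude} \cite{solitude}, degree-preserving randomized response \cite{dprr}, \textsc{Blink} \cite{blink} and the recent EdgeRefine \cite{edgerefine}. Theorem~\ref{thm:one} applies to their link reports. LDPGen \cite{ldpgen} uses a constant number of oblivious rounds, so Theorem~\ref{thm:main} applies to it. With a trusted curator, Kolluri et al.\ \cite{lpgnet} observed that perturbing the adjacency matrix \cite{linkteller} can be worse than discarding it. They and Sajadmanesh et al.\ \cite{gap} perturb neighborhood aggregates instead, as Algorithm~\ref{alg:color} does.

\paragraph{Privacy-preserving community detection} Hehir, Slavkovi\'c and Niu \cite{hehir} prove that spectral clustering after randomized response is consistent on sufficiently dense block models. Seif et al.\ \cite{seif} give exact recovery conditions for several mechanisms. Chakraborty, Chatterjee and Nandy \cite{prime} study minimax estimation of mixed memberships under local edge privacy. These works do not address classification with features at bounded degree, or its dependence on the number of rounds.

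\paragraph{Lower bounds and interaction} Dhulipala et al.\ \cite{dhulipala} formalize interactive local edge privacy and derive private protocols from distributed algorithms. Eden et al.\ \cite{eden} prove lower bounds for triangle counting in this model. Hu, Wang and Dong \cite{hu} count acyclic patterns by multi-round aggregation, and Chen and Peng \cite{chenpeng} study the value of interaction for subgraph counting. For data without shared links, round separations are given by Joseph, Mao and Roth \cite{jmr}. We are not aware of a published bound on node classification accuracy that holds for arbitrary interactive link-private protocols.

\section{Conclusion}\label{sec:conclusion}

On sparse contextual block models, link local privacy has a sharp threshold at $\frac12\log n$. Above it, one round of randomized response supports a GNN of any fixed depth. Below it, the best possible accuracy is that of a GNN with one layer per round, and the neighbors' features help only if the reports depend on them. It would be useful to find the exact optimum at each fixed budget, to let the number of rounds grow with $n$, and to determine how clustering changes the threshold.

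\appendix
\section{Complete proofs}\label{sec:proofs}

Except in the proof of Theorem~\ref{thm:one}, $n$ is assumed large in terms of $r$ and the model. We use two union bounds throughout: $\Pr[|N_i|\ge k]\le\kappa_+^k/k!$, and the expected number of nodes within distance $k$ of a given node is at most $(1+\kappa_+)^k$.

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
(a) For a fixed transcript, adding one element to $N_i$ changes at most one count in each round, and changes it by one. Each round thus contributes a factor of at most $e^{\epsilon/r}$ to the likelihood ratio, which proves privacy.

Take nested finite partitions that generate the Borel sets of the range of $U_i$. By martingale convergence, some partition $\psi$ in this sequence has the following property. The Bayes classifier on $\mathcal T$ that sees the root's features, and the depth-$r$ tree with initial colors $\psi(U_v)$, loses at most $\eta/3$ against the benchmark. This classifier is a function of the root's features and its exact color $c^r$ after $r$ refinement steps.

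There are countably many possible colors. So we can choose finite palettes such that, with probability at least $1-\eta/3$, for each $t<r$ all nodes of $\mathcal T$ at depth at most $r-t$ have exact color $c^t$ in $\mathcal C_t$. This event depends only on the tree to depth $r$. It therefore holds around a given node $o$ of the graph with probability at least $1-\eta/3-o(1)$.

Each noise variable is nonzero with probability at most $2e^{-\epsilon/r}$. The probability that some node within distance $r$ of $o$ draws nonzero noise is at most $2e^{-\epsilon/r}(1+\kappa_+)^r\sum_t|\mathcal C_t|$, which is below $\eta/3$ for $\epsilon\ge\epsilon_0$. If neither failure occurs, induction on $t$ shows that $\tilde c_v^{\,t}=c_v^t$ for all $v$ within distance $r-t$ of $o$. The server applies the tree classifier to $(X_o,\tilde c_o^{\,r})$.

(b) Each node flips each bit of its list with probability $1/(1+e^\epsilon)$, and the server keeps the pairs reported by both endpoints. A true link is lost with probability at most $2e^{-\epsilon}=o(1)$. A given node gains a false link with probability at most $ne^{-2\epsilon}=o(1)$. For each fixed $k$, the depth-$k$ neighborhood of a given node is thus recovered exactly with probability $1-o(1)$. The Bayes server has accuracy at least $\Acc_k-o(1)$ for every $k$.
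\end{proof}

\subsection{Proof of Theorem~\ref{thm:posterior}}

Put $\bar w=2\kappa_+e^\epsilon/n$ and $\gamma=e^\epsilon\bar w$. Since $\theta\le2\kappa_+/n$, every weight $w^t_{j\to i}(s)$ lies in $[0,\bar w]$. By (\ref{eq:range}),
\begin{equation}\label{eq:gamma}
\bar w\le\gamma\le2\kappa_+(\log n)^{-6\cdot10^r}\le L_0^{-2},\qquad e^{2\epsilon}\le n.
\end{equation}
For a vector $w$ write $w^N=\prod_{j\in N}w_j$. We begin with two elementary tools and a lemma.

\paragraph{Small influences} Let $\Phi(w)=\sum_Ng(N)w^N$ be a polynomial with $0\le g(N\cup\{j\})\le e^\epsilon g(N)$ for all $N$ and $j$. On vectors with entries in $[0,\bar w]$, a term containing $w_j$ is at most $\gamma$ times the corresponding term without it. Therefore
\begin{equation}\label{eq:influence}
\text{changing $k$ entries within $[0,\bar w]$ changes $\Phi$ by a factor of at most $e^{k\gamma}$.}
\end{equation}
This applies to the sums $F^t_{i,S}(s)$ and to their truncations to sets of bounded size.

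\paragraph{Approximate equality} For random variables $\xi,\xi'\in[0,1]$, write $\xi\simeq_{\delta,\eta}\xi'$ if
\[
\E(\xi-e^\delta\xi')_+\le\eta\quad\text{and}\quad\E(\xi'-e^\delta\xi)_+\le\eta .
\]
The relation is preserved if we multiply both sides by the same $[0,1]$-valued variable, or take a conditional expectation of both sides. A chain of relations with parameters $(\delta_l,\eta_l)$ and $\sum_l\delta_l\le1$ gives a relation with parameters $(\sum_l\delta_l,\ e\sum_l\eta_l)$.

\begin{lemma}\label{lem:conc}
Let $L\ge\log^2n$ be an integer with $\gamma\le L^{-20}$, and put $\delta=L^{-2}$ and $\eta=e^{-L^9}$. Let $V'$ be a proper subset of $V$ and let
\[
\Phi(w)=\sum_{N\subseteq V',\ |N|\le L}g(N)w^N,\qquad g(\emptyset)=1,\quad0\le g(N\cup\{j\})\le e^\epsilon g(N).
\]
Let $W$ and $m$ be random vectors in $[0,\bar w]^{V'}$, and let $g$ and $m$ be measurable with respect to a $\sigma$-field $\cH$. Suppose that for every $N$ with $|N|\le L$ there is a $\sigma$-field $\cG_N\supseteq\cH$ such that
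\begin{enumerate}[label=(\roman*)]
\item some $\cG_N$-measurable vector $W_{(N)}\in[0,\bar w]^{V'}$ differs from $W$ in at most $2L^{11}$ entries, except with probability $\eta$;
\item $\E[W^N\mid\cG_N]\simeq_{\delta,\eta}m^N$.
\end{enumerate}
Then $\Pr\big[\,|\log(\Phi(W)/\Phi(m))|>4\delta\,\big]\le4e^{-L^3}$.
\end{lemma}

\begin{proof}
Let $M=n^{2L}$, so that $\sum_{|N|\le L}e^{\epsilon|N|}\le M$. Then $1\le\Phi\le M$ on $[0,\bar w]^{V'}$. Define
\[
\Psi=\frac{\Phi(W)}{\Phi(m)},\qquad\Psi_N=\frac{\Phi(W_{(N)})}{\Phi(m)},\qquad c_N=\frac{g(N)}{\Phi(m)}\le e^{\epsilon|N|}.
\]
Both $\Psi$ and $\Psi_N$ lie in $[1/M,M]$. Let $k$ be an integer with $|k|\le L^5$. By (i) and (\ref{eq:influence}), except with probability $\eta$ we have $|\log(\Psi^k/\Psi_N^k)|\le2L^{16}\gamma\le\delta$. Now consider the four numbers
\[
\E[c_NW^N\Psi^k],\qquad\E[c_NW^N\Psi_N^k],\qquad\E[c_Nm^N\Psi_N^k],\qquad\E[c_Nm^N\Psi^k].
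\]
Any two consecutive ones $x,x'$, in either order, satisfy $x\le e^\delta x'+e^{\epsilon|N|}M^{|k|}\eta$. For the outer pairs this follows from the comparison of $\Psi$ with $\Psi_N$. For the middle pair it follows from (ii), because $c_N\Psi_N^k$ is $\cG_N$-measurable.

Sum over $N$, using $\sum_Nc_NW^N=\Psi$ and $\sum_Nc_Nm^N=1$. This gives
\[
\E\Psi^{k+1}\le e^{3\delta}\,\E\Psi^k+\zeta,\qquad\E\Psi^k\le e^{3\delta}\,\E\Psi^{k+1}+\zeta,\qquad\text{where }\zeta=3e^{2\delta}M^{L^5+1}\eta .
\]
Since $\log M\le2L^{3/2}$, we have $\zeta\le L^{-5}$. Starting from $\E\Psi^0=1$, iterate the first inequality upward and the second downward. For $k=L^5$ we obtain $\E\Psi^{\pm k}\le e^{3\delta k}(1+k\zeta)\le2e^{3\delta k}$. Markov's inequality bounds each of $\Pr[\pm\log\Psi>4\delta]$ by $2e^{-\delta k}=2e^{-L^3}$.
\end{proof}

\begin{proof}[Proof of the theorem]
We use induction on $t$. For $t=0$,
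\[
\log F^0_{i,S}(s)=\sum_{j\notin S\cup\{i\}}\log(1+\theta(s,\sigma_j))=\frac1n\sum_{j\in V}\kappa(s,\sigma_j)+O(1/n).
\]
By Hoeffding's inequality, $\cE_0$ fails with probability $\exp(-\Omega(n/L_0^2))\le e^{-L_0}$.

Assume the statement up to $t<r$ and put $L=L_{t+1}$. Then $L\ge\log^2n$, $L_t=L^{10}$, and $\gamma\le L^{-20}$ by (\ref{eq:gamma}). Fix $i,S,s$ and let $V'=V\setminus(S\cup\{i\})$. For $N\subseteq V'$ and $j\in V'$ set
\[
g(N)=\frac{f_i^{t+1}(N\cup S)}{f_i^{t+1}(S)},\qquad W_j=w^t_{j\to i}(s),\qquad W'_j=w^{t+1}_{j\to i}(s),
\]
\begin{equation}\label{eq:m}
m_j=\min\left\{\bar w,\ \frac{\sum_{s'}\pi_j(s')e^{-d_{s'}}\theta(s,s')\hat F^t_{j,\{i\}}(s')}{\sum_{s'}\pi_j(s')e^{-d_{s'}}\hat F^t_{j,\emptyset}(s')}\right\}.
\end{equation}
Let $\Phi$ be the truncated polynomial of Lemma~\ref{lem:conc} with these coefficients. The vector $m$ is a function of $H_t$, and $g$ is a function of $(H_t,Z_i^{t+1})$. So property (a) holds for
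\[
\hat F^{t+1}_{i,S}(s)=f_i^{t+1}(S)\,\Phi(m).
\]

In Steps 1--4 we work under $Q=\Pr[\,\cdot\mid N_i=\emptyset]$. Since
\begin{equation}\label{eq:isolated}
\Pr[N_i=\emptyset\mid H_0,\sigma_i,G_{-i}]\ge(1-\kappa_+/n)^n\ge e^{-2\kappa_+},
\end{equation}
we have $Q[\cdot]\le e^{2\kappa_+}\Pr[\cdot]$. Under $Q$, the report $Z_i^{t+1}$ is independent of $G$ given $H_t$.

\paragraph{Step 1: the conditional mean of one weight} Fix $N\subseteq V'$ with $|N|\le L$, and $j\in N$. Let $I_j$ be the indicator that $j$ has no neighbor in $N$, and define
\[
\rho_j=\frac{\E_Q[W_jI_j\mid H_t,G_{-j}]}{\E_Q[I_j\mid H_t,G_{-j}]}\in[0,\bar w].
\]
Given $(H_t,G_{-j})$, the law of $(\sigma_j,N_j)$ under $Q$ is (\ref{eq:node}) for node $j$, restricted to lists that omit $i$. Multiplying by $W_j$ replaces $f_j^t(N_j)$ with $\theta(s,\sigma_j)f_j^t(N_j\cup\{i\})$. Hence
\[
\rho_j=\frac{\sum_{s'}\frac{\pi_j(s')}{F^0_{j,\emptyset}(s')}\,\theta(s,s')\sum_{N'}f_j^t(N'\cup\{i\})\prod_{l\in N'}w^t_{l\to j}(s')}
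{\sum_{s'}\frac{\pi_j(s')}{F^0_{j,\emptyset}(s')}\sum_{N'}f_j^t(N')\prod_{l\in N'}w^t_{l\to j}(s')},
\]
where $N'$ ranges over the subsets of $V\setminus(N\cup\{i\})$. The inner sums are $F^t_{j,\{i\}}(s')$ and $F^t_{j,\emptyset}(s')$ with at most $L$ weights set to zero. By (\ref{eq:influence}), on $\cE_0\cap\cE_t$ the ratio $\rho_j$ is within a factor $\exp(4/L_t+L\gamma)\le\exp(5L^{-10})$ of the fraction in (\ref{eq:m}). As $\rho_j\le\bar w$, the same holds after capping that fraction at $\bar w$. By the induction hypothesis, under $Q$,
\begin{equation}\label{eq:rho}
\rho_j\simeq_{5L^{-10},\,\eta_0}m_j,\qquad\eta_0=2e^{2\kappa_+}e^{-L^{10}}.
\end{equation}

\paragraph{Step 2: products of weights} Let $I$ be the indicator that there is no link inside $N$, and abbreviate $\langle\cdot\rangle=\E_Q[\,\cdot\mid H_t,G_{-N}]$. Take $j\in N$ and $J\subseteq N\setminus\{j\}$. When $I_j=1$, the lists of the nodes in $J$ are determined by $G_{-j}$. So $W^JI$ is $I_j$ times a function of $(H_t,G_{-j})$, and
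\[
\E_Q[W_jW^JI\mid H_t,G_{-j}]=\rho_j\,\E_Q[W^JI\mid H_t,G_{-j}].
\]
By (\ref{eq:rho}), $\langle W_jW^JI\rangle\simeq_{5L^{-10},\,\eta_0}m_j\langle W^JI\rangle$. Removing the elements of $N$ one at a time gives a chain of at most $L$ such relations from $\langle W^NI\rangle$ to $m^N\langle I\rangle$.

Next we remove $I$. Adding one link multiplies the weight (\ref{eq:joint}) by at most $(2\kappa_+/n)e^{2\epsilon}=\gamma$. The same is true for a link inside $N$ after the weight has been multiplied by $W^N$. Indeed, that multiplication only replaces $f_j^t(N_j)$ with $\theta(s,\sigma_j)f_j^t(N_j\cup\{i\})$ for $j\in N$. Summing over all sets of links inside $N$ gives
\[
\langle I\rangle\le1\le(1+\gamma)^{L^2}\langle I\rangle,\qquad\langle W^NI\rangle\le\langle W^N\rangle\le(1+\gamma)^{L^2}\langle W^NI\rangle .
\]
Since $5L^{-9}+2L^2\gamma\le L^{-2}$ and $eL\eta_0\le e^{-L^9}$, we conclude that
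\begin{equation}\label{eq:product}
\langle W^N\rangle\simeq_{L^{-2},\,e^{-L^9}}m^N .
\end{equation}

\paragraph{Step 3: the rest of the graph can be ignored} Apply Lemma~\ref{lem:conc} under $Q$ with $\cH$ generated by $(H_t,Z_i^{t+1})$ and $\cG_N$ generated by $(H_t,Z_i^{t+1},G_{-N})$. Conditioning on $Z_i^{t+1}$ does not change $\langle W^N\rangle$, so (\ref{eq:product}) is hypothesis (ii).

For (i), let $W_{(N)}$ be zero on $N$, and compute its other entries as for $W$ after deleting all links that meet $N$. It differs from $W$ only on $N$ and the neighbors of $N$. These are at most $2L^{11}$ nodes unless some degree exceeds $L^{10}$, an event of $Q$-probability at most $e^{2\kappa_+}n\kappa_+^{L^{10}}/(L^{10})!\le e^{-L^9}$. Thus $|\log(\Phi(W)/\Phi(m))|\le4L^{-2}$ except with $Q$-probability $4e^{-L^3}$.

\paragraph{Step 4: the other nodes' new reports can be ignored} Under $Q$ we have $i\notin N_j$, so
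\[
W'_j=W_j\,\frac{R_j^{t+1}(Z_j^{t+1}\mid N_j\cup\{i\},H_t)}{R_j^{t+1}(Z_j^{t+1}\mid N_j,H_t)} .
\]
By privacy, the two distributions in this ratio have the same support. Given $(H_t,Z_i^{t+1},G)$, the variables $W'_j$ are therefore independent with means $W_j$. Apply Lemma~\ref{lem:conc} to the pair $(W',W)$ in place of $(W,m)$. Let $\cH$ be generated by $(H_t,Z_i^{t+1},G)$, and obtain $\cG_N$ by adding $(W'_j)_{j\notin N}$. Hypothesis (ii) holds with equality, and (i) holds by setting the entries in $N$ to zero. Combining the conclusion with Step 3,
\[
Q[\mathcal A]\le8e^{-L^3},\qquad\text{where }\mathcal A=\big\{|\log(\Phi(W')/\Phi(m))|>8L^{-2}\big\}.
\]

\paragraph{Step 5: removing the conditioning} The event $\mathcal A$ is determined by $(H_{t+1},G_{-i})$. If $|N_i|\le L$, deleting the links at $i$ changes the probability of any transcript by a factor of at most $e^{2\epsilon L}\le n^L$. Together with (\ref{eq:isolated}), this gives $\Pr[\mathcal A,\,|N_i|\le L]\le n^Le^{2\kappa_+}\Pr[\mathcal A,\,N_i=\emptyset]$. Hence
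\[
\Pr[\mathcal A]\le\kappa_+^L/L!+8n^Le^{2\kappa_+}e^{-L^3}\le e^{-3L}.
\]

\paragraph{Step 6: removing the truncation} The sum $F^{t+1}_{i,S}(s)$ equals $f_i^{t+1}(S)\Phi(W')$ plus its terms with $|N|>L$. We show that those terms are negligible. Let $\lambda=2\kappa_+/\kappa_-$, so that each $w^{t+1}_{j\to i}(s)$ is within a factor $\lambda$ of $w^{t+1}_{j\to i}(\sigma_i)$. Define
\[
\tau=\E\big[\lambda^{|N_i|}\mathbf 1\{|N_i|>L\}\ \big|\ H_{t+1},G_{-i},\sigma_i\big].
\]
Then $\E\tau\le\sum_{k>L}(\lambda\kappa_+)^k/k!\le e^{-4L}\lambda^{-L}$. So $\tau\le e^{-L}\lambda^{-L}$ except with probability $e^{-3L}$.

By (\ref{eq:node}), the terms of $F^{t+1}_{i,\emptyset}(s)$ with $|N|>L$ sum to at most $\tau F^{t+1}_{i,\emptyset}(\sigma_i)$. The remaining terms sum to at least $\lambda^{-L}(1-\tau)F^{t+1}_{i,\emptyset}(\sigma_i)$. When $\tau\le e^{-L}\lambda^{-L}$, the terms with $|N|>L$ thus form a fraction at most $2e^{-L}$ of $F^{t+1}_{i,\emptyset}(s)$. Passing to $|S|=1$ changes each coefficient by a factor of at most $e^\epsilon$ and sets one weight to zero. This increases the fraction by a factor of at most $e^{2\epsilon+\gamma}\le2n$. In either case the fraction is at most $4ne^{-L}\le L^{-2}$.

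By Steps 5 and 6, except with probability $2e^{-3L}$,
\[
\big|\log\big(F^{t+1}_{i,S}(s)/\hat F^{t+1}_{i,S}(s)\big)\big|\le10L^{-2}\le1/L .
\]
There are $qn^2$ triples $(i,S,s)$, and $2qn^2e^{-3L}\le e^{-L}$. This completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a node $o$, and write $\|\cdot\|$ for total variation distance. For an observation $\cF$, let $\alpha(\cF)$ be the Bayes accuracy for $Y_o$ given $(\cF,X_o)$. Every observation below includes $U_o$ and is independent of $X_o$ given $(\sigma_o,U_o)$. Thus $\alpha(\cF)=\E\,\varphi(\Pr[\sigma_o\in\cdot\mid\cF],U_o)$, where
\[
\varphi(\mu,u)=\sup_{h}\sum_s\mu(s)\Pr[h(X_o)=Y_o\mid\sigma_o=s,\ U_o=u]
\]
is $1$-Lipschitz in $\mu$. If $\cG$ is a function of $\cF$, and the distribution $\nu$ is a function of $\cG$, then
\begin{equation}\label{eq:principle}
\alpha(\cF)\le\alpha(\cG)+2\,\E\big\|\Pr[\sigma_o\in\cdot\mid\cF]-\nu\big\| .
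\end{equation}
Indeed, by convexity the posterior given $\cG$ is on average at least as close to $\nu$ as the posterior given $\cF$.

Let $\cB_k$ consist of the adjacency lists of all nodes at distance less than $k$ from $o$, which we call \emph{interior}. In particular, $\cB_0$ is empty. The observation $\cB_k$ determines the set $D$ of nodes at distance at most $k$, and the set $\partial_k$ of nodes at distance exactly $k$. With probability $1-o(1)$, the links in $\cB_k$ form a tree. In that case let $S_v$ be the set containing the parent of $v$, with $S_o=\emptyset$, and define a distribution on the classes of $D$ by
\[
\nu(\sigma_D)\propto\prod_{v\in D}h_v(\sigma_v)\prod_{uv\in\cB_k}\kappa(\sigma_u,\sigma_v),\qquad
h_v(s)=\begin{cases}\pi_v(s)e^{-d_s},&v\text{ interior},\\ \pi_v(s)e^{-d_s}\hat F^t_{v,S_v}(s),&v\in\partial_k.\end{cases}
\]
Otherwise let $\nu$ be uniform.

\begin{lemma}\label{lem:ball}
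Let $0\le t,k\le r$, and let $\mu$ be the law of $\sigma_D$ given $(H_t,\cB_k)$. Then $\E\|\mu-\nu\|=o(1)$, uniformly over protocols.
\end{lemma}

\begin{proof}
Since $\E|D|$ is bounded, it suffices to prove this on the event that $\cB_k$ is a tree with at most $D_0$ nodes, for each constant $D_0$. Condition on such a value of $\cB_k$. For $v\in D$, let $K_v$ be the Markov kernel that resamples $\sigma_v$ with probabilities proportional to
\begin{equation}\label{eq:update}
h_v(s)\prod_{u:\,uv\in\cB_k}\kappa(s,\sigma_u).
\end{equation}
Then $\nu K_v=\nu$.

We compare (\ref{eq:update}) with the true law of $\sigma_v$ given $(H_t,\cB_k,G_{-v})$, using (\ref{eq:node}). If $v$ is interior, then $N_v$ is known, and the true law is proportional to
\[
\frac{\pi_v(s)}{F^0_{v,\emptyset}(s)}\prod_{u\in N_v}\theta(s,\sigma_u).
\]
If $v\in\partial_k$, the only constraint on $N_v$ is that it meets the interior in $S_v$. The true law is then proportional to
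\[
\frac{\pi_v(s)}{F^0_{v,\emptyset}(s)}\,\tilde F(s)\prod_{u\in S_v}\theta(s,\sigma_u),
\]
where $\tilde F(s)$ is $F^t_{v,S_v}(s)$ with the weights of the interior nodes set to zero. We have $\theta=(1+o(1))\kappa/n$. By (\ref{eq:influence}), in both cases the true law is within $o(1)$ of (\ref{eq:update}) in total variation on $\cE_0\cap\cE_t$. That event has probability $1-o(1)$ by Theorem~\ref{thm:posterior}. Averaging over the part of $G_{-v}$ other than $\sigma_{D\setminus\{v\}}$, we find that $\sum_{v\in D}\|\mu K_v-\mu\|$ has expectation $o(1)$ on the event under consideration.

Let $K$ be the composition of all the $K_v$ in a fixed order. Each update draws from a law that dominates $(\kappa_-/\kappa_+)^{D_0}$ times the normalization of $h_v$. So from any starting state, $K$ dominates $c=(\kappa_-/\kappa_+)^{D_0^2}$ times one fixed product distribution. It therefore contracts total variation by the factor $1-c$, and
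\[
\|\mu-\nu\|\le\|\mu-\mu K\|+\|\mu K-\nu K\|\le\sum_{v\in D}\|\mu-\mu K_v\|+(1-c)\|\mu-\nu\| .
\]
Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of the theorem]
We first dispose of the features $X_{-o}$ of the other nodes. The server's accuracy at $o$ is at most $\alpha(H_r,G_{-o},X_{-o})$. Given $(H_r,G_{-o})$, the features $X_{-o}$ are independent of $\sigma_o$. By (\ref{eq:node}), the posterior of $\sigma_o$ is proportional to $\pi_o(s)F^r_{o,\emptyset}(s)/F^0_{o,\emptyset}(s)$. By Theorem~\ref{thm:posterior}, this posterior is within expected distance $o(1)$ of a function of $H_r$. So (\ref{eq:principle}) gives
\[
\Pr[\hat Y_o=Y_o]\le\alpha(H_r,\cB_0)+o(1).
\]

Now let $1\le t\le r$ and $k=r-t$. By Theorem~\ref{thm:posterior}(a), the distribution $\nu$ in Lemma~\ref{lem:ball} is a function of $H_{t-1}$, $\cB_k$ and $(Z_v^t)_{v\in\partial_k}$. Hence
\[
\alpha(H_t,\cB_k)\le\alpha\big(H_{t-1},\cB_k,(Z_v^t)_{v\in\partial_k}\big)+o(1)\le\alpha(H_{t-1},\cB_{k+1})+o(1).
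\]
The first inequality is (\ref{eq:principle}). The second holds because $\cB_{k+1}$ contains $\cB_k$ and the lists of all nodes in $\partial_k$, so their reports can be generated from $(H_{t-1},\cB_{k+1})$ with fresh randomness. Applying this for $t=r,\dots,1$ yields
\[
\Pr[\hat Y_o=Y_o]\le\alpha(H_0,\cB_r)+o(1).
\]

Finally, apply Lemma~\ref{lem:ball} with $t=0$ and $k=r$. The root marginal of $\nu$ now depends only on the isomorphism type of the rooted tree $\cB_r$ with the marks $(U_v)_{v\in D}$. By (\ref{eq:principle}), observing just this marked tree loses $o(1)$. By local convergence, the resulting accuracy tends to $\Acc_r$ if $U_v=X_v$, and to $\Acc_r^\circ$ if $U_v$ is constant. All error terms are uniform in $o$ and in the protocol. Averaging over $o$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
\begin{proof}
Fix a node $i$, omit the round index, and condition on the public coins and on $(\sigma_i,X_i)$. For $j\ne i$, let $b_j$ be the bit $A_{ij}$ flipped independently with probability $1/(1+e^\epsilon)$, and put $T_j=(\sigma_j,b_j)$.

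We claim that the other nodes' features and reports can be generated from $T=(T_j)_{j\ne i}$ with fresh randomness, with the correct joint law with $Z_i$. First draw $X_{-i}$ and the links avoiding $i$, given the classes. The report of node $j$ then has one of two laws $P_0,P_1$, according to the value of $A_{ij}$. Their ratio lies in $[e^{-\epsilon},e^\epsilon]$, so $P'_b=(e^\epsilon P_b-P_{1-b})/(e^\epsilon-1)$ is a probability distribution for $b=0,1$. Drawing $Z_j$ from $P'_{b_j}$ produces the law $P_{A_{ij}}$. This is the simulation by randomized response of \cite{kov}.

Let $\nu$ be the law of a class drawn from $\pi$ together with an independent randomized response to the bit $0$. The pairs $(A_{ij},T_j)$ are independent over $j$. So given $N_i\setminus\{j\}$, the variables $(T_l)_{l<j}$ are independent of $(Z_i,T_j)$. By the chain rule and convexity,
\begin{align*}
\KL\big(P_{Z_i,T}\,\|\,P_{Z_i}\otimes\nu^{\otimes(n-1)}\big)
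&\le\sum_{j\ne i}\E\,\KL\big(P_{T_j\mid Z_i,N_i\setminus\{j\}}\,\|\,\nu\big)\\
&\le\sum_{j\ne i}\E\,\KL\big(P_{Z_i,T_j\mid N_i\setminus\{j\}}\,\|\,R_i(\cdot\mid N_i\setminus\{j\})\otimes\nu\big).
\end{align*}
In the last divergence, the density of the first law with respect to the second at $(z,s,b)$ is
\[
1+\frac{\kappa(\sigma_i,s)}n\big(\ell(z)\Lambda(b)-1\big),\qquad
\ell(z)=\frac{R_i(z\mid N_i\cup\{j\})}{R_i(z\mid N_i\setminus\{j\})},\quad\Lambda(b)=e^{(2b-1)\epsilon}.
\]
Under the second law, $\ell$ and $\Lambda$ are independent, have mean one, and lie in $[0,e^\epsilon]$. Thus $\E(\ell\Lambda-1)^2\le\E\ell^2\,\E\Lambda^2\le e^{2\epsilon}$. Bounding each divergence by the $\chi^2$-divergence shows that the sum is at most $\kappa_+^2e^{2\epsilon}/n$.

By Pinsker's inequality, replacing $T$ with an independent sample from $\nu^{\otimes(n-1)}$ changes the probability of a correct prediction at $i$ by at most $\kappa_+e^\epsilon/\sqrt{2n}$. Since $\nu$ does not depend on $\sigma_i$, after this replacement the prediction is a randomized function of $X_i$, $Z_i$ and the coins.

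Given $(\sigma_i,X_i)$, the bits $A_{ij}$ are i.i.d.\ with mean $d_{\sigma_i}/n$. So $N_i$ is uniform given its size, and $Z_i$ together with the coins is a randomized function of $|N_i|$. This function is $\epsilon$-differentially private, because uniform sets of consecutive sizes can be coupled to differ in one element. The stated bound follows. In a degree-balanced model, $|N_i|$ is independent of $(\sigma_i,X_i)$, so $\Acc_{\deg}(\epsilon)=\Acc_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}
\begin{proof}
Consider two nested observations that are independent of the root's feature $X_o$ given its class, with finite log-likelihood ratios $\ell$ and $\ell'$. The corresponding Bayes rules are the signs of $2\mu X_o+\ell$ and $2\mu X_o+\ell'$. Ties have probability zero, and $X_o$ has a positive density. So if $\Pr[\ell\ne\ell']>0$, the rules disagree with positive probability, and the larger observation has strictly greater accuracy.

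Let $\ell_r$ be the log-likelihood ratio of the depth-$r$ tree without the root's feature. Then $\ell_0=0$, and Bayes' rule gives
\[
\ell_r=\sum_{v\text{ child of the root}}\phi\big(2\mu X_v+\ell_{r-1}^{(v)}\big),\qquad\phi(x)=\log\frac{ae^x+b}{be^x+a},
\]
where $\ell^{(v)}_{r-1}$ refers to the subtree at $v$. The function $\phi$ is strictly monotone, and $\phi(0)=0$. With positive probability the tree to depth $r+1$ is a single path descending from the root, and then $\ell_{r+1}\ne\ell_r$ almost surely. Hence $\Acc_{r+1}>\Acc_r$.

For the last claim, let node $i$ report $\sum_{j\in N_i}\mathrm{sign}(X_j)+\xi$, where the integer $\xi$ has probability proportional to $e^{-\epsilon|\xi|}$. This is $\epsilon$-link LDP, and the report is independent of $X_i$ given $\sigma_i$. Its limiting law given $\sigma_i$ has full support on the integers and mean $\sigma_i\frac{a-b}2\,\E\,\mathrm{sign}(\mathcal N(\mu,1))\ne0$. The two limiting laws differ, so the first paragraph applies with $\ell=0$.
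\end{proof}

\end{document}
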